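\documentclass[oneside,english,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{gr}

\begin{document}

\title[On the number of constant rank conditions]{On the number of constant rank conditions needed for Lipschitz-like continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a parametric system of $m$ inequalities, the relaxed constant rank constraint qualification consists of up to $2^m$ rank conditions. We show that, in the worst case, exponentially many of them are needed to deduce Lipschitz-like continuity of the solution set from its lower semicontinuity, even if they are selected with full knowledge of the gradients at the reference point. For locally Lipschitz data in finite dimensions and $m\ge 9$, the worst-case number lies between $2^{\lfloor (m-1)/8\rfloor}$ and $2\cdot 1.619^m$. For lower Lipschitz continuity one rank condition is enough.
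\end{abstract}
\maketitle

\section{Introduction}

Constant rank conditions are a basic tool for proving stability of constraint systems which violate the Mangasarian--Fromovitz condition. They were introduced by Janin \cite{Janin}, who imposed one condition on every subfamily of the active gradients. Much of the later work shows that some of these conditions can be dropped \cite{AHSS1,AHSS2,KMO,MS}. The present paper gives a limit to this process.

Consider the set-valued mapping
\begin{equation}\label{eq:F}
F(p)=\{x\in\R^n\mid h_i(p,x)\le 0,\ i\in I\},\qquad |I|=m,
\end{equation}
where $p$ ranges over a finite-dimensional space. Throughout, the functions $h_i$ are locally Lipschitz and their partial gradients $\nabla_xh_i$ are jointly continuous. Fix $x^0\in F(p^0)$. For a set $K$ of indices active at $(p^0,x^0)$, the \emph{rank condition} $R(K)$ is the statement
\[
\rank\{\nabla_xh_i(p,x)\mid i\in K\}\ \text{ is constant near }(p^0,x^0).
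\]
For the system \eqref{eq:F}, the relaxed constant rank constraint qualification (RCRCQ) of \cite{MS} asks for $R(K)$ for all such $K$. Bednarczuk, Minchenko and Rutkowski \cite[Theorems 4.1 and 5.3]{BMR} proved that RCRCQ and lower semicontinuity of $F$ imply R-regularity and Lipschitz-likeness of $F$ relative to its domain. They also admit equalities and Hilbert spaces, so our examples belong to their setting.

There are good reasons to expect that far fewer than $2^m$ conditions should do. When the parameter is fixed and the data are $C^2$, a \emph{single} condition $R(K)$ yields a local error bound, with $K$ determined by the gradients at the reference point. This is the constant rank of the subspace component (CRSC) of Andreani, Haeser, Schuverdt and Silva \cite{AHSS2}; see also \cite{KMO}. In the parametric case, Mehlitz and Minchenko \cite{MM} replaced RCRCQ by the relaxed constant positive linear dependence condition (RCPLD) of \cite{AHSS1}, which involves only positively dependent subfamilies. Moreover, rank conditions often imply one another, since all of them concern minors of one $m\times n$ matrix.

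We prove that exponentially many conditions are nevertheless needed. For every $k\ge1$ we construct $8k+1$ vectors and $2^k$ index sets $K_\tau$ with the following property (Theorem \ref{thm:main}). For each $\tau$ there is a two-parameter system, affine in $x$, which has these gradients at the reference point, is lower semicontinuous there, and satisfies \emph{every rank condition except $R(K_\tau)$}. Yet it is neither Lipschitz-like nor R-regular. Together with \cite{MM}, this determines the worst-case number of conditions up to the base of the exponential (Theorem \ref{thm:count}). We do not determine the exact base. To our knowledge, no superpolynomial lower bound was known.

Hiding one exceptional set among exponentially many is a familiar idea from oracle lower bounds for matroids \cite{JK,Seymour}. Here the matrix at the reference point is known, and every exceptional set has to be produced by arbitrarily small perturbations of this same matrix. We first achieve this for subspaces, and then replace the subspaces by generic vectors, as in \cite{Lovasz}.

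The paper is organized as follows. Section 2 collects definitions and quoted results. Section 3 gives a criterion for the failure of Lipschitz-likeness. Section 4 contains the construction. In Section 5 we derive the bounds, show that one rank condition suffices for lower Lipschitz continuity, and add a complexity result. Section 6 carries the lower bound over to bilevel programming.

\section{Basic concepts and definitions}

We write $\dom F=\{p\mid F(p)\ne\emptyset\}$ and $\gr F=\{(p,x)\mid x\in F(p)\}$. As in \cite{BMR}, all continuity properties are understood relative to $\dom F$. In our examples $\dom F$ is the whole parameter space.

\begin{definition}
Let $(p^0,x^0)\in\gr F$. At this point the mapping $F$ is
\begin{enumerate}
\item[(a)] \emph{lower semicontinuous} (lsc) if $\dist(x^0,F(p))\to0$ as $p\to p^0$ in $\dom F$;
\item[(b)] \emph{lower Lipschitz continuous} if $\dist(x^0,F(p))\le l\|p-p^0\|$;
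\item[(c)] \emph{Lipschitz-like} if $\dist(x,F(p))\le l\|p-p'\|$ whenever $x\in F(p')$;
\item[(d)] \emph{R-regular} if $\dist(x,F(p))\le l\max\{0,\ h_i(p,x),\ i\in I\}$.
\end{enumerate}
In (b)--(d) the inequality is required for some $l>0$, all $p,p'\in\dom F$ near $p^0$ and all $x$ near $x^0$.
\end{definition}

R-regularity, also called Robinson stability \cite{GM}, implies Lipschitz-likeness \cite[Theorem 5.1]{BMR}. Each of these two properties implies that $F$ is lsc at all points of $\gr F$ near $(p^0,x^0)$.

\begin{definition}\label{def:suff}
Let $a=(a_i)_{i\in I}$ be vectors in $\R^n$. Consider all systems \eqref{eq:F} such that $F$ is lsc at $(p^0,x^0)$ and
\[
h_i(p^0,x^0)=0,\qquad \nabla_xh_i(p^0,x^0)=a_i,\qquad i\in I.
\]
A family $\mathcal K$ of subsets of $I$ is \emph{sufficient for $a$} if every such system which satisfies $R(K)$ for all $K\in\mathcal K$ is Lipschitz-like at $(p^0,x^0)$. We denote by $N(m)$ the least number such that every $m$-tuple of vectors, in any dimension, has a sufficient family with at most $N(m)$ members.
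\end{definition}

The family may depend on $a$ in an arbitrary way, and the cost of finding it is not counted. The theorem of \cite{BMR} gives $N(m)\le2^m$.

A set $K\subset I$ is \emph{positively dependent} if $\sum_{i\in K}\lambda_ia_i=0$ for some $\lambda_i\ge0$, not all zero. For inequality systems, the result of Mehlitz and Minchenko reads as follows.

\begin{lemma}[{\cite[Theorem 3.6]{MM}}]\label{lem:MM}
Let $F$ be lsc at $(p^0,x^0)$. Suppose that, for every set $K$ of active indices which is positively dependent at $(p^0,x^0)$, the gradients $\nabla_xh_i(p,x)$, $i\in K$, are linearly dependent for all $(p,x)$ near $(p^0,x^0)$. Then $F$ is R-regular at $(p^0,x^0)$.
\end{lemma}

We also need Rado's theorem, in its defect form for subspaces.

\begin{lemma}[\cite{Rado,Perfect}; see also \cite{Lovasz}]\label{lem:Rado}
Let $V_j$, $j\in K$, be finitely many linear subspaces of $\R^n$. Then
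\[
\max_{v_j\in V_j}\ \rank\{v_j\mid j\in K\}=\min_{K'\subset K}\Big(\dim\sum_{j\in K'}V_j+|K\setminus K'|\Big).
\]
\end{lemma}

\section{Criterion for the failure of Lipschitz-likeness}

It is well known that linear systems become ill-conditioned when a positive dependence is destroyed by a perturbation; compare \cite{LT}. We use the following elementary form of this fact.

\begin{lemma}\label{lem:cone}
Let $|K|=n$ and let $a_j:\R\to\R^n$, $j\in K$, be continuous. Assume that
\begin{equation}\label{eq:crit}
\sum_{j\in K}a_j(0)=0,\qquad
\rank\{a_j(t)\mid j\in K\}=\begin{cases}n-1,&t=0,\\ n,&t\ne0.\end{cases}
\end{equation}
Put $C(t)=\{x\mid\langle a_j(t),x\rangle\le0,\ j\in K\}$. Then $C(0)$ is a line $\R z$. If $\langle w,z\rangle\ne0$, then for every sufficiently small $t\ne0$ the function $\langle w,\cdot\rangle$ does not take both positive and negative values on $C(t)$.
\end{lemma}

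\begin{proof}
If $x\in C(0)$, the nonpositive numbers $\langle a_j(0),x\rangle$ add up to zero, so they all vanish. Thus $C(0)$ is the orthogonal complement of the vectors $a_j(0)$, which is a line.

For small $t$ we have $C(t)\cap w^\perp=\{0\}$. Otherwise, passing to the limit along unit vectors, we would find a unit vector in $C(0)\cap w^\perp$. Fix such a $t\ne0$ and suppose that $x,y\in C(t)$ satisfy $\langle w,x\rangle=1$ and $\langle w,y\rangle=-1$. Then $x+y\in C(t)\cap w^\perp$, so $y=-x$. Hence $x$ is orthogonal to all $a_j(t)$, and $x=0$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:fail}
Let $p=(t,q)$ with $t\in\R$, and let
\[
F(t,q)=\{x\in\R^n\mid\langle a_j(t),x\rangle\le b_j(q),\ j\in I\},
\]
where the $a_j$ are affine and the $b_j$ are nonnegative polynomials vanishing at $0$. Suppose that a set $K\subset I$ with $|K|=n$ satisfies \eqref{eq:crit}, and that there are $q^\nu\to0$ with $b_j(q^\nu)=0$ for $j\in K$ and $b_j(q^\nu)>0$ for $j\notin K$.

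Then $F$ fails to be lsc at points of $\gr F$ arbitrarily close to the origin. In particular, $F$ is neither Lipschitz-like nor R-regular at the origin.
\end{proposition}

\begin{proof}
Note that $0\in F(p)$ for all $p$. Apply Lemma \ref{lem:cone} with $\|z\|=1$ and $w=z$. Replacing $z$ by $-z$ if necessary, we find nonzero $t_l\to0$ such that $\langle z,x\rangle\le0$ on $C(t_l)$. Choose positive $\theta_\nu\to0$ so small that $\theta_\nu z\in F(0,q^\nu)$. Since $F(t_l,q^\nu)\subset C(t_l)$, we get
\[
\dist(\theta_\nu z,F(t_l,q^\nu))\ge\theta_\nu\qquad\text{for all } l.
\]
Thus $F$ is not lsc at $((0,q^\nu),\theta_\nu z)$.
\end{proof}

\section{Rank conditions which can be violated one at a time}

Fix $k\ge1$ and put $n=4k+1$. Denote the vectors of an orthonormal basis of $\R^n$ by
\[
e_1,\dots,e_{k+1},\qquad g_1,\dots,g_k,\qquad d_1,\dots,d_k,\qquad d'_1,\dots,d'_k.
\]
Put $c_{ij}=j/(i+j)$ for $0\le i\le k$ and $1\le j\le k$. Then $c_{0j}=1$. Since $(c_{ij})$ is a Cauchy matrix with rescaled columns,
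\begin{equation}\label{eq:cauchy}
\text{every submatrix of $(c_{ij})$ has full rank.}
\end{equation}

The elements of $\mathcal B=\{0\}\cup(\{1,\dots,k\}\times\{0,1\})$ will be called \emph{blocks}. Let $\tau\in\{0,1\}^k$ and $t\in\R$. To the block $0$ we attach the vector
\[
u_0(t)=-\sum_{j=1}^kg_j+te_1,
\]
and to the block $(i,s)$ we attach the four linearly independent vectors
\begin{equation}\label{eq:u}
\begin{aligned}
u^1_{i,s}&=g_i,\qquad u^2_{i,s}=d_i+s\sum_{j=1}^kc_{ij}e_j,\qquad u^3_{i,s}=d'_i+se_{k+1},\\
u^4_{i,s}(t)&=e_i+s\sum_{j=1}^kc_{ij}g_j-t\,[s=\tau_i]\,e_{i+1}.
\end{aligned}
\end{equation}
Here $[s=\tau_i]$ equals $1$ if $s=\tau_i$ and $0$ otherwise. Let $L_\beta(t)$ be the span of the vectors attached to the block $\beta$. For $J\subset\mathcal B$ put $L_J(t)=\sum_{\beta\in J}L_\beta(t)$. At $t=0$ these spaces do not depend on $\tau$. Finally, let
\[
J_\tau=\{0\}\cup\{(i,\tau_i)\mid i=1,\dots,k\}.
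\]

The vectors $u^4_{i,s}(t)$ form a chain from $e_1$ to $e_{k+1}$, whose $i$-th link is present only in the block $(i,\tau_i)$. The other terms in \eqref{eq:u} prevent the links from being detected separately.

\begin{lemma}\label{lem:blocks}
We have $L_{\mathcal B}(0)=\R^n$ and $\dim L_{J_\tau}(0)=n-1$, while $\dim L_{J_\tau}(t)=n$ for $t\ne0$. For every $J\ne J_\tau$,
\begin{equation}\label{eq:nojump}
\dim L_J(t)\le\dim L_J(0)\qquad\text{for all }t\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Given $J\subset\mathcal B$, let $D$ be the set of $i\in\{1,\dots,k\}$ for which $J$ contains both $(i,0)$ and $(i,1)$. Let $M$ be the set of $i\in\{1,\dots,k\}$ for which it contains neither. There are three cases.

\smallskip
1) \emph{$|D|\ge|M|$ and $D\ne\emptyset$.} Let $Z$ be the span of all $e_j$, all $g_j$, and the vectors $d_i,d'_i$ with $i\notin M$. Then $L_J(t)\subset Z$ for all $t$. We show that $L_J(0)=Z$, which gives \eqref{eq:nojump}.

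The space $L_J(0)$ contains $g_j$ for $j\notin M$. For $i\in D$ it contains
\[
u^4_{i,1}(0)-u^4_{i,0}(0)=\sum_{j=1}^kc_{ij}g_j .
\]
By \eqref{eq:cauchy}, the matrix $(c_{ij})_{i\in D,j\in M}$ has rank $|M|$. Hence $L_J(0)$ contains all $g_j$. From the vectors $u^4_{i,s}(0)$ we now obtain $e_i$ for $i\notin M$, $i\le k$. The differences $u^2_{i,1}-u^2_{i,0}=\sum_jc_{ij}e_j$, $i\in D$, then give $e_j$ for $j\in M$, again by \eqref{eq:cauchy}. For any $i\in D$ we have $u^3_{i,1}-u^3_{i,0}=e_{k+1}$. Finally, the vectors $u^2_{i,s}$ and $u^3_{i,s}$ give $d_i$ and $d'_i$ for $i\notin M$. Thus $L_J(0)=Z$. For $J=\mathcal B$ this proves $L_{\mathcal B}(0)=\R^n$.

\smallskip
In the other two cases let $W$ be the span of the vectors $u^1_\beta,u^2_\beta,u^3_\beta$ with $\beta\in J\setminus\{0\}$. It does not depend on $t$.

\smallskip
2) \emph{$|M|>|D|$.} Each block of $J$ contributes one further vector, so
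\[
\dim L_J(t)\le\dim W+|J|.
\]
It suffices to show that at $t=0$ these $|J|$ vectors are linearly independent modulo $W$. Suppose that
\[
\lambda_0u_0(0)+\sum_{i,s}\lambda_{i,s}u^4_{i,s}(0)
=\sum_{i\notin M}\nu_ig_i+\sum_{i,s}\mu_{i,s}u^2_{i,s}+\sum_{i,s}\mu'_{i,s}u^3_{i,s},
\]
where all coefficients belonging to blocks outside $J$ are zero. We compare coordinates.

The $d_i$-coordinate gives $\mu_{i,0}+\mu_{i,1}=0$, so $\mu_{i,1}=0$ unless $i\in D$. The $e_j$-coordinates with $j\in M$ then give $\sum_{i\in D}\mu_{i,1}c_{ij}=0$. By \eqref{eq:cauchy}, all $\mu_{i,s}$ vanish.

Now the $e_i$-coordinate, $i\le k$, gives $\lambda_{i,0}+\lambda_{i,1}=0$, so $\lambda_{i,1}=0$ unless $i\in D$. The $g_j$-coordinates give
\[
-\lambda_0c_{0j}+\sum_{i\in D}\lambda_{i,1}c_{ij}=0,\qquad j\in M.
\]
Since $|M|\ge|D|+1$, property \eqref{eq:cauchy} shows that $\lambda_0$ and all $\lambda_{i,s}$ vanish.

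\smallskip
3) \emph{$D=M=\emptyset$.} Then $J\setminus\{0\}=\{(i,\sigma_i)\mid i=1,\dots,k\}$ for some $\sigma\in\{0,1\}^k$. The space $W$ has dimension $3k$, contains all $g_j$, and is complementary to the span of $e_1,\dots,e_{k+1}$. Modulo $W$, the remaining vectors are
\[
e_i-t\,[\sigma_i=\tau_i]\,e_{i+1},\qquad i=1,\dots,k,
\]
together with $te_1$ if $0\in J$. The first $k$ of them are linearly independent for all $t$. The determinant of all $k+1$ is
\[
\pm\, t^{k+1}\prod_{i=1}^k[\sigma_i=\tau_i].
\]
Hence $\dim L_J(t)=4k+1$ if $J=J_\tau$ and $t\ne0$, and $\dim L_J(t)=4k$ otherwise.
\end{proof}

A rank condition may involve only part of a block. To deal with this, we choose a generic basis in each block. Let $I$ consist of the index $0$ and the triples $(i,s,r)$, where $(i,s)\in\mathcal B$ and $r\in\{1,2,3,4\}$. Let $\pi:I\to\mathcal B$ send $0$ to $0$ and $(i,s,r)$ to $(i,s)$, and put $K_\tau=\pi^{-1}(J_\tau)$. Then
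\[
|I|=8k+1,\qquad |K_\tau|=n.
\]

\begin{theorem}\label{thm:vectors}
There are vectors $a_j$, $j\in I$, spanning $\R^n$, and for each $\tau\in\{0,1\}^k$ there are affine maps $a_j^\tau:\R\to\R^n$ with $a_j^\tau(0)=a_j$, such that
\begin{enumerate}
\item[(a)] the maps $a_j^\tau$, $j\in K_\tau$, satisfy \eqref{eq:crit};
\item[(b)] for every $K\subset I$ with $K\ne K_\tau$, the rank of $\{a_j^\tau(t)\mid j\in K\}$ is constant near $t=0$.
\end{enumerate}
Moreover, $a_0^\tau(t)=u_0(t)$, and the vectors $a_j^\tau(t)$ with $\pi(j)=\beta$ span $L_\beta(t)$.
\end{theorem}

\begin{proof}
Put $V_j=L_{\pi(j)}(0)$. We choose $(a_j)\in\prod_{j\in I}V_j$ so that
\begin{itemize}
\item for every $K\subset I$, the vectors $a_j$, $j\in K$, attain the maximum in Lemma \ref{lem:Rado};
\item for every block $(i,s)$, any four of the five vectors $g_i,a_{i,s,1},\dots,a_{i,s,4}$ form a basis of $L_{i,s}(0)$.
\end{itemize}
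Each of these finitely many requirements holds outside the zero set of a nonzero polynomial on $\prod_jV_j$, so they can be met simultaneously. None of them involves $\tau$.

The first requirement gives $a_0\ne0$. By the second, all coordinates of $g_i$ in the basis $a_{i,s,1},\dots,a_{i,s,4}$ are nonzero. Multiplying the $a_j$ by nonzero scalars, which changes no rank, we arrange that
\begin{equation}\label{eq:sum}
a_0=u_0(0),\qquad \sum_{r=1}^4a_{i,s,r}=g_i .
\end{equation}
Put $a_0^\tau(t)=u_0(t)$. For $j=(i,s,r)$, expand $a_j$ in the basis $u^1_{i,s},u^2_{i,s},u^3_{i,s},u^4_{i,s}(0)$, and define $a_j^\tau(t)$ by replacing $u^4_{i,s}(0)$ with $u^4_{i,s}(t)$ in this expansion. The matrix of coefficients in each block is invertible, so the new vectors span $L_{i,s}(t)$. Now (a) follows from \eqref{eq:sum} and Lemma \ref{lem:blocks}.

To prove (b), fix $K\ne K_\tau$ and put $\rho(t)=\rank\{a_j^\tau(t)\mid j\in K\}$. Since rank is lower semicontinuous, it suffices to show that $\rho(t)\le\rho(0)$. Let $K'\subset K$ attain the minimum in Lemma \ref{lem:Rado}, and put $J=\pi(K')$. Then
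\[
\rho(0)=\dim L_J(0)+|K\setminus K'|,\qquad \rho(t)\le\dim L_J(t)+|K\setminus K'|.
\]
If $J\ne J_\tau$, we conclude by \eqref{eq:nojump}. If $J=J_\tau$ and $K'\ne K$, then $\rho(0)\ge n$, so the rank cannot increase. If $J=J_\tau$ and $K'=K$, then $K$ is a proper subset of $K_\tau$, and $\rho(t)\le|K|\le n-1=\rho(0)$.
\end{proof}

\begin{remark}
The determinant belonging to $K_\tau$ is a nonzero multiple of $t^{k+1}$. For large $k$, vanishing of higher order is unavoidable. Indeed, if each of the $2^k$ determinants could be moved to first order while the others stayed zero, then their gradients with respect to the $(8k+1)(4k+1)$ matrix entries would be linearly independent.
\end{remark}

\section{Lipschitz-likeness of $F$ and the number of rank conditions}

With the vectors of Theorem \ref{thm:vectors}, define for $p=(t,q)\in\R^2$
\begin{equation}\label{eq:Ftau}
F_\tau(t,q)=\left\{x\in\R^{4k+1}\ \middle|\
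\begin{array}{ll}
\langle a_j^\tau(t),x\rangle\le0,& j\in K_\tau,\\[2pt]
\langle a_j^\tau(t),x\rangle\le q^2,& j\in I\setminus K_\tau
\end{array}\right\}.
\end{equation}
These are $8k+1$ constraints, given by polynomials of degree at most two.

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $\tau\in\{0,1\}^k$, and take the origin as the reference point. Then
\begin{enumerate}
\item[(a)] all constraints in \eqref{eq:Ftau} are active at the origin, and their gradients $a_j$ there do not depend on $\tau$;
\item[(b)] $0\in F_\tau(p)$ for all $p$, so $F_\tau$ is lsc at the origin, and $\sup_{x\in F_\tau(p)}\|x\|=O(\|p\|^2)$ as $p\to0$;
\item[(c)] $R(K)$ holds if and only if $K\ne K_\tau$;
\item[(d)] $F_\tau$ is neither Lipschitz-like nor R-regular at the origin, and it fails to be lsc at points of its graph arbitrarily close to the origin.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertions (a) and (c) follow from Theorem \ref{thm:vectors}, and (d) follows from Proposition \ref{prop:fail}. Clearly $0\in F_\tau(p)$.

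Adding the relations $\sum_{j\in K_\sigma}a_j=0$ over all $\sigma\in\{0,1\}^k$, we get a linear dependence of the vectors $a_j$, $j\in I$, with all coefficients positive. Since these vectors span $\R^n$, we have $\max_j\langle a_j,x\rangle>0$ for $x\ne0$. By compactness there is $c>0$ such that $\max_j\langle a_j^\tau(t),x\rangle\ge c\|x\|$ for all $x$ and all small $t$. Hence $\|x\|\le q^2/c$ on $F_\tau(t,q)$.
\end{proof}

\begin{theorem}\label{thm:count}
Let $\gamma=(1+\sqrt5)/2$. For every $m\ge9$,
\[
2^{\lfloor(m-1)/8\rfloor}\le N(m)\le2\gamma^m .
\]
The same bounds hold if Lipschitz-likeness is replaced by R-regularity in Definition \ref{def:suff}.
\end{theorem}

\begin{proof}
Let $k=\lfloor(m-1)/8\rfloor$, and add to \eqref{eq:Ftau} another $m-8k-1$ constraints with $h_i\equiv0$. For the resulting system, $R(K)$ fails exactly when $K\cap I=K_\tau$, where $I$ is the original index set. By Theorem \ref{thm:main}, a sufficient family must contain such a set for each $\tau$. These $2^k$ sets are distinct.

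For the upper bound, let $a_1,\dots,a_m$ be arbitrary and let $\mathcal K$ be the family of minimal positively dependent sets. If $R(K)$ holds for all $K\in\mathcal K$, then Lemma \ref{lem:MM} gives R-regularity, and hence Lipschitz-likeness. It remains to estimate $|\mathcal K|$. Consider the polytope
\[
\Lambda=\Big\{\lambda\in\R^m\ \Big|\ \lambda\ge0,\ \sum_i\lambda_ia_i=0,\ \sum_i\lambda_i=1\Big\}.
\]
For $K\in\mathcal K$, the points of $\Lambda$ supported in $K$ form a nonempty face. By minimality, a vertex of this face has support exactly $K$. So $|\mathcal K|$ is at most the number of vertices of $\Lambda$.

The polytope $\Lambda$ has at most $m$ facets. We may assume that its dimension $\delta$ is positive. By the upper bound theorem \cite{McMullen}, it has at most
\[
\binom{m-\lceil\delta/2\rceil}{\lfloor\delta/2\rfloor}+\binom{m-\lfloor\delta/2\rfloor-1}{\lceil\delta/2\rceil-1}
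\]
vertices. Each summand is at most $\sum_j\binom{m-j}{j}$. This sum is the $(m+1)$-st Fibonacci number, which does not exceed $\gamma^m$.
\end{proof}

\begin{remark}
For $C^\infty$ data the lower bound holds with a single parameter, even if the family $\mathcal K$ may depend on the whole Taylor series of the constraints at the reference point. Substitute in \eqref{eq:Ftau}
\[
q=\exp(-1/p^2),\qquad t=\exp(-1/p^2)\sin(1/p),\qquad p\in\R,
\]
with $t=q=0$ at $p=0$. The $j$-th constraint then has the Taylor series $\langle a_j,x\rangle$ for every $\tau$, and $R(K)$ still holds for $K\ne K_\tau$. The points $p=1/(\pi\nu)$, $\nu=1,2,\dots$, are isolated zeros of $t$ at which $q>0$. The proof of Proposition \ref{prop:fail} applies at these points.
\end{remark}

Lipschitz-likeness compares two varying parameters. If one of them is fixed at $p^0$, as in lower Lipschitz continuity, the situation is quite different: the single index set used in CRSC \cite{AHSS2,KMO} is enough.

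\begin{proposition}
Let $J$ be the set of all active indices which occur with a positive coefficient in some nonnegative linear dependence of the active gradients $a_i=\nabla_xh_i(p^0,x^0)$. If $F$ is lsc at $(p^0,x^0)$ and $R(J)$ holds, then $F$ is lower Lipschitz continuous at $(p^0,x^0)$.
\end{proposition}

\begin{proof}
We may assume that $(p^0,x^0)=(0,0)$ and that all constraints are active. Then
\begin{equation}\label{eq:exp}
h_i(p,x)=\langle a_i,x\rangle+O(\|p\|)+o(\|x\|).
\end{equation}
Let $Y$ be the span of $a_i$, $i\in J$. These vectors have a linear dependence with all coefficients positive. Hence there is $c>0$ such that
\begin{equation}\label{eq:pos}
\max\{0,\ \langle a_i,y\rangle,\ i\in J\}\ge c\|y\|,\qquad y\in Y.
\end{equation}
No nontrivial nonnegative combination of the $a_i$, $i\notin J$, lies in $Y$. Otherwise, adding a large multiple of the positive dependence on $J$, we would contradict the definition of $J$. By Gordan's theorem there is $\xi\in Y^\perp$ with $\langle a_i,\xi\rangle\le-1$ for all $i\notin J$.

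Choose $J'\subset J$ so that $(a_i)_{i\in J'}$ is a basis of $Y$, and let $Q$ be the orthogonal projection onto $Y^\perp$. By the implicit function theorem, the equations
\[
h_i(p,x)=u_i\quad(i\in J'),\qquad Qx=v
\]
have a locally unique solution $x=\Psi(p,u,v)$ for $(p,u,v)$ in a product of small balls, where $v\in Y^\perp$. The map $\Psi$ is continuous, and it is $C^1$ in $(u,v)$. By \eqref{eq:exp},
\begin{equation}\label{eq:Psi}
\Psi(p,u,v)=v+O(\|p\|+\|u\|)+o(\|v\|).
\end{equation}
By $R(J)$, near the origin the gradients $\nabla_xh_i$, $i\in J$, lie in the span of those with $i\in J'$. Therefore $h_i(p,\Psi(p,u,v))$ does not depend on $v$ for $i\in J$.

Let $p\to0$ in $\dom F$. By lower semicontinuity there are $x_p\in F(p)$ with $x_p\to0$. Put $u_p=(h_i(p,x_p))_{i\in J'}$. Since $x_p=\Psi(p,u_p,Qx_p)$, all points $\Psi(p,u_p,v)$ satisfy the constraints with $i\in J$. In particular this is true of $y_p=\Psi(p,u_p,0)\in Y$, which tends to $0$. By \eqref{eq:exp} and \eqref{eq:pos}, $y_p=O(\|p\|)$, and so $u_p=O(\|p\|)$.

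For fixed $\kappa>0$ put $x'_p=\Psi(p,u_p,\kappa\|p\|\xi)$. By \eqref{eq:exp} and \eqref{eq:Psi},
\[
h_i(p,x'_p)\le(-\kappa+c'+o(1))\|p\|,\qquad i\notin J,
\]
where $c'$ does not depend on $\kappa$. For $\kappa>c'$ and small $p$ we obtain $x'_p\in F(p)$ and $x'_p=O(\|p\|)$.
\end{proof}

Theorem \ref{thm:count} concerns rank conditions selected from information at the reference point. For conditions of any other form, which may use all the data, there is a complexity obstruction. Its proof is a variant of the reductions showing that the detection of a vanishing minor is NP-hard; see \cite{Khachiyan}.

\begin{proposition}
Consider systems \eqref{eq:F} given by integer polynomials of degree at most two, affine in $x$, with any number of parameters and with $0\in F(p)$ for all $p$. Let $\mathcal P$ be a property of such systems which follows from RCRCQ at the origin and implies Lipschitz-likeness at the origin. Then deciding $\mathcal P$ is coNP-hard.
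\end{proposition}

\begin{proof}
Given positive integers $w_1,\dots,w_k,c$, it is NP-complete to decide whether $\sum_i\sigma_iw_i=c$ for some $\sigma\in\{0,1\}^k$ \cite{Karp}. In $\R^{k+1}$, with standard basis $e_0,\dots,e_k$, put
\[
a_{i,s}=e_i+sw_ie_0\quad(1\le i\le k,\ s=0,1),\qquad a_0(t)=-\sum_{i=1}^ke_i-(c+t)e_0 .
\]
Consider the constraints $\langle a_0(t),x\rangle\le0$ and $\langle a_{i,s},x\rangle\le q_{i,s}^2$, with parameters $t$ and $q_{i,s}$. The vectors $a_0(t),a_{1,\sigma_1},\dots,a_{k,\sigma_k}$ have determinant $\pm(c+t-\sum_i\sigma_iw_i)$.

If $\sigma$ is a solution, these vectors satisfy \eqref{eq:crit}, and $\mathcal P$ fails by Proposition \ref{prop:fail}. Suppose there is no solution. If a subfamily contains both $a_{i,0}$ and $a_{i,1}$ for some $i$, then its span contains $e_0$ and does not depend on $t$. Any other subfamily is contained in one of the families above, so it is linearly independent for small $t$. Thus RCRCQ holds, and so does $\mathcal P$.
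\end{proof}

\section{Application to bilevel programming}

Consider the problem of minimizing $G(p,x)$ over $p\in P$ and $x\in S(p)$. Here $S(p)$ is the solution set of a lower-level problem with objective $f$ and optimal value $\varphi(p)$. The mapping $S$ is described by the lower-level constraints together with $f(p,x)-\varphi(p)\le0$.

We call a local solution \emph{partially calm} if, for some $\mu>0$, it is also a local minimizer of $G+\mu(f-\varphi)$ subject only to $p\in P$ and the lower-level constraints; see \cite{YZ}. In \cite[Theorem 6.1]{BMR} this property is derived from R-regularity of $S$, which in turn follows from RCRCQ and lower semicontinuity. We show that here, too, exponentially many rank conditions are needed.

For $\tau\in\{0,1\}^k$ and $p=(t,q)$, consider the linear program in $(x,y)\in\R^{4k+1}\times\R$
\begin{equation}\label{eq:lower}
\begin{array}{ll}
\text{minimize}& y\\
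\text{subject to}& -y\le0,\quad \langle a_0^\tau(t),x\rangle-y\le0,\\
&\text{the constraints of \eqref{eq:Ftau} with } j\ne0 .
\end{array}
\end{equation}
Then $\varphi\equiv0$ and $S(p)=F_\tau(p)\times\{0\}$. At the upper level take
\[
G(p,x,y)=-t\langle e_{k+1},x\rangle,\qquad P=\{(t,q)\mid t\ge0\},
\]
where $e_{k+1}$ is the basis vector from Section 4.

\begin{theorem}
The mapping $S$ is lsc at the origin. The gradients at the origin of the $8k+3$ constraints describing $S$ do not depend on $\tau$. All rank conditions for these constraints hold except three, and the exceptional sets are different for different $\tau$. The origin is a local solution of the bilevel problem, but it is not partially calm.
\end{theorem}

\begin{proof}
Lower semicontinuity holds because $0\in S(p)$ for all $p$. The gradients are $(0,1)$, $(0,-1)$, $(a_0^\tau(t),-1)$ and $(a_j^\tau(t),0)$ for $j\in I\setminus\{0\}$. Take a subfamily, and let $K$ be the set of its indices in $I$. If it contains $(0,1)$ or $(0,-1)$, its rank is $1+\rank\{a_j^\tau(t)\mid j\in K\}$. Otherwise its rank is
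\[
|K\cap\{0\}|+\rank\{a_j^\tau(t)\mid j\in K\setminus\{0\}\}.
\]
Since $0\in K_\tau$, Theorem \ref{thm:vectors} shows that the rank condition fails exactly when $K=K_\tau$ and at least one of $(0,\pm1)$ is present.

By \eqref{eq:u}, there is a unique vector $z(t)$ orthogonal to $L_{i,\tau_i}(t)$, $i=1,\dots,k$, with $\langle e_{k+1},z(t)\rangle=1$. It satisfies
\[
\langle g_i,z(t)\rangle=0,\qquad \langle e_i,z(t)\rangle=t^{k+1-i},
\]
and its remaining coordinates are determined by orthogonality to $u^2_{i,\tau_i}$ and $u^3_{i,\tau_i}$. Thus $z(t)$ is polynomial in $t$, and
\[
\langle a_0^\tau(t),z(t)\rangle=t^{k+1},\qquad \langle a_j^\tau(t),z(t)\rangle=0,\quad j\in K_\tau\setminus\{0\}.
\]
Apply Lemma \ref{lem:cone} to $K_\tau$, with $z=z(0)$ and $w=e_{k+1}$. For $t>0$ the cone $C(t)$ contains $-z(t)$. Hence, for small $t>0$, we have $\langle e_{k+1},x\rangle\le0$ on $C(t)\supset F_\tau(t,q)$. Therefore $G\ge0$ at all feasible points of the bilevel problem near the origin, and the origin is a local solution.

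Now take $q=t>0$, $x=t^3z(t)$ and $y=t^{k+4}$. For small $t$ this point satisfies the constraints of \eqref{eq:lower}, and it tends to the origin as $t\to0$. At this point
\[
G+\mu(y-\varphi)=-t^4+\mu t^{k+4}.
\]
For every $\mu>0$ this is negative when $t$ is small, so the origin is not partially calm.
\end{proof}

\end{document}
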